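# The Smallest Usable Step Size for Score-Retracted Diffusions on Implicit Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion on a manifold known only through $N$ samples can be simulated by alternating ambient Euler–Maruyama steps with a denoising step. Kawasaki-Borruat et al. propose this algorithm, but their convergence theorems concern the version without denoising. We determine how far convergence extends to the full algorithm when the score exactly minimizes the denoising score matching loss. Let the step size $h$ and the noise level $\sigma$ be powers of $N$, with $N\sigma^{d+2}\to\infty$. On every closed $d$-dimensional submanifold whose second fundamental form has non-constant norm, the algorithm converges to Brownian motion if and only if
$$h\gg\sigma^4+\sigma^2/\sqrt{N\sigma^d}.$$
The first term comes from a drift toward high curvature. The second comes from random traps, which can freeze the chain at its starting point. For $d\ge4$, the smallest usable step size over all noise levels is $N^{-4/(d+4)+o(1)}$. The threshold is unchanged if the graph-based step is replaced by isotropic noise.

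## 1 Introduction

Stochastic differential equations on a data manifold $\mathcal M\subset\mathbb R^n$ give a way to explore it and to sample from it. When only a point cloud is available, the Implicit Manifold-valued Diffusions (IMDs) of Kawasaki-Borruat, Grotehans, Vandergheynst and Gosztolai [1] take their drift $\mathsf L$ from a graph Laplacian and their covariance $\mathsf\Gamma$ from its carré-du-champ. Algorithm 1 of [1] follows each Euler–Maruyama step with an optional retraction, built from a score $s_\sigma$ fitted to the same points:
$$\mathsf X_{\ell+1}=D\big(\mathsf X_\ell+h\,\mathsf L(\mathsf X_\ell)+\sqrt h\,\mathsf\Gamma^{1/2}(\mathsf X_\ell)\,\xi_{\ell+1}\big),\qquad D(u)=u+\sigma^2s_\sigma(u).\tag{1}$$
Theorems 2 and 3 of [1] treat the process without $D$. The retraction is introduced as a heuristic, and in the experiments it greatly reduces the distance to $\mathcal M$.

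Here we show that the retraction imposes a lower bound on the step size. The map $D$ moves points slightly *along* $\mathcal M$, by an amount that does not depend on $h$, and it is applied $1/h$ times per unit time. Our contributions are as follows.

- **An exact threshold.** In the range where the empirical score is consistent, we give a necessary and sufficient condition for (1) to converge to Brownian motion (Theorem 3). The condition is the same with and without the graph.
- **Curvature bias.** At $h=\alpha_0\sigma^4$, with enough samples, the limit has invariant density proportional to $\exp(\alpha_0|\mathrm{II}|^2/2)$, where $\mathrm{II}$ is the second fundamental form (Theorem 1).
- **Freezing.** When sampling fluctuations dominate, the chain stays within $O(\sigma)$ of its starting point for any polynomial number of steps, even if $\mathsf L$ and $\mathsf\Gamma$ are exact (Theorem 2).

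## 2 Related Works

**Projected schemes.** Ambient steps followed by a projection onto a known manifold are classical [2, 3], and second-order retractions also give Brownian motion in the limit [4]. These maps fix $\mathcal M$ pointwise, so they put no lower bound on $h$.

**Denoising as projection.** Kharitenko et al. [5] and Zhang et al. [6] use the denoiser as an approximate projection in optimization. Li et al. [7] show that tempered Langevin dynamics tolerate large score errors. Gottwald et al. [8] alternate noise with a kernel average of the data, in a scheme close to (1). Treating $D$ as a projection with a uniformly bounded error would require $h\gg\sigma/\sqrt{N\sigma^d}$ here. The true sampling threshold is smaller by a factor $\sigma$.

**Curvature expansions.** The expansion of the Gaussian kernel on a submanifold is known [9]. So are the mean-curvature shift of local averages [10] and the presence of a curvature-induced tangential term in the population score [11]. The potential $|\mathrm{II}|^2/4$ found below combines these effects, because the retracted chain runs at an offset from $\mathcal M$.

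**Mean shift and rough potentials.** With the empirical score, $D$ is one step of mean shift [12], whose iterates approximate gradient lines [13]. The slowing of diffusion by a rough potential is a familiar effect [14]. Our proofs use perturbed test functions [15] and the ODE method of stochastic approximation [16].

## 3 Background on score retractions

### 3.1 Calculus on embedded manifolds

Let $\mathcal M\subset\mathbb R^n$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and volume $V$. Write $P(y)$ and $P^\perp(y)$ for the tangent and normal projectors. Let $|\mathrm{II}|$ be the Hilbert–Schmidt norm of the second fundamental form, and let $H=\operatorname{tr}\mathrm{II}$. For a normal vector $\nu$, define $A_\nu$ by $\langle A_\nu v,w\rangle=\langle\nu,\mathrm{II}(v,w)\rangle$.

Let $\mathcal T$ be the closed tube around $\mathcal M$ whose radius is half the reach. The nearest-point projection $\operatorname{pr}:\mathcal T\to\mathcal M$ is smooth, with derivative $(I-A_\nu)^{-1}P(y)$ at $y+\nu$. Brownian motion always means the diffusion generated by $\frac12\Delta_{\mathcal M}$.

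### 3.2 Retracted schemes from point clouds

Let $x_1,\dots,x_N$ be independent and uniform on $\mathcal M$. The minimizer of the denoising score matching loss on these points is [17]
$$s_\sigma(u)=\nabla\log\sum_{i=1}^Ne^{-|u-x_i|^2/2\sigma^2}.$$
We run (1) with this score, with independent $\xi_\ell\sim\mathcal N(0,I_n)$, from $\mathsf X_0=x_1$. The pair $(\mathsf L,\mathsf\Gamma)$, which may depend on the data, is called the *proposal*.

**Definition 1.** A proposal is *bounded* if, with probability tending to one, $|\mathsf L|+\|\mathsf\Gamma\|\le C$ on $\mathcal T$. It is *accurate* if in addition, with probability tending to one,
$$|P\,\mathsf L(x)|\le N^{-c},\qquad\|P\,\mathsf\Gamma(x)-P\|\le N^{-1/(d+2)}\qquad(x\in\mathcal T),$$
where $P=P(\operatorname{pr}x)$ and $c,C>0$ are fixed.

For the IMD proposal, let $x_i$ be the sample nearest to $x$, and let $\operatorname{avg}_j$ be the average over samples within distance $\epsilon$ of $x_i$. We normalize it as
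$$\mathsf L(x)=\frac{d+2}{\epsilon^2}\operatorname{avg}_j(x_j-x_i),\qquad\mathsf\Gamma(x)=\frac{d+2}{\epsilon^2}\operatorname{avg}_j(x_j-x_i)^{\otimes2}.$$

**Proposition 1.** *The exact proposal $(H/2,P)\circ\operatorname{pr}$, the isotropic proposal $(0,I_n)$, and the IMD proposal with $\epsilon=N^{-1/(d+4)}$ are accurate.*

*Proof.* See Appendix A.1.

Throughout, $\sigma=c_1N^{-a}$ and $h=c_2N^{-b}$, where $a,b,c_1,c_2>0$ are fixed. Set
$$\delta=(N\sigma^d)^{-1/2},\qquad\alpha=\frac{\sigma^4}{h},\qquad\lambda=\frac{\sigma^2\delta}{h},\qquad\Phi=\frac14|\mathrm{II}|^2.$$
Each of $\alpha$ and $\lambda$ is constant or tends polynomially to $0$ or $\infty$. For $a<1/d$, the sampling error of the score has order $\delta/\sigma$ (Lemma 1), which vanishes exactly when $a<1/(d+2)$.

**Definition 2.** Interpolate $\mathsf X_\ell$ linearly between the times $\ell h$. The scheme *converges* to a diffusion if, for every $T$, the bounded-Lipschitz distance on $C([0,T],\mathbb R^n)$ between its law given the data and the law of that diffusion started at $x_1$ tends to zero in probability. It is *consistent* if it converges to Brownian motion.

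## 4 Convergence of the retracted scheme

The projection of the chain onto $\mathcal M$ behaves like a Langevin diffusion with drift $\nabla_{\mathcal M}(\alpha\Phi+\lambda G)$, where $G$ is a random field of order one that oscillates at scale $\sigma$. The random drift has order $\lambda/\sigma$ and may diverge. For convergence it is enough that the random potential vanishes.

**Theorem 1.** *Let the proposal be accurate and let $a<1/(d+2)$. If $\lambda\to0$ and $\alpha\to\alpha_0<\infty$, the scheme converges to the diffusion generated by*
$$\mathcal L_0=\tfrac12\Delta_{\mathcal M}+\tfrac{\alpha_0}{4}\nabla_{\mathcal M}|\mathrm{II}|^2\cdot\nabla_{\mathcal M}.$$

*Proof.* See Appendix C.

## 5 Lower bounds on the step size

Put $h_{\mathrm{fr}}=\sigma^2\delta$ if $a\le1/d$, and $h_{\mathrm{fr}}=N^{-2/d}$ if $a>1/d$.

**Theorem 2 (Freezing).** *Let the proposal be bounded, let $a\ge1/(d+6)$, and suppose $h/h_{\mathrm{fr}}\to0$. Fix $p>0$ and set*
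$$R_N=\sigma^{-1}\max_{\ell\le N^p}|\mathsf X_\ell-x_1|.$$
*If $a\notin\{1/(d+6),1/d\}$, then $R_N$ is bounded in probability. At these two values of $a$, $\liminf_N\mathbb P(R_N\le3)>0$.*

*Proof.* See Appendix D.

**Theorem 3 (Exact threshold).** *Suppose that $|\mathrm{II}|$ is not constant and the proposal is accurate.*

1. *For $a<1/(d+2)$, the scheme is consistent if and only if*
$$\frac{h}{\sigma^4+\sigma^2/\sqrt{N\sigma^d}}\longrightarrow\infty.$$
2. *For every $a>0$, the scheme is inconsistent if $h/(\sigma^4+h_{\mathrm{fr}})\to0$.*

*Proof.* See Appendix E.

**Corollary 1.** *In the setting of Theorem 3, let $d\ge4$. If $b<4/(d+4)$, the scheme is consistent with $a=1/(d+4)$. If $b>4/(d+4)$, it is inconsistent for every $a>0$.*

*Proof.* For $d\ge4$, the quantity $\sigma^2\delta=\sigma^{2-d/2}N^{-1/2}$ is non-increasing in $\sigma$. It equals $\sigma^4$ at $\sigma=N^{-1/(d+4)}$. Also $N^{-2/d}\ge N^{-4/(d+4)}$. So the least order of $\sigma^4+h_{\mathrm{fr}}$ is $N^{-4/(d+4)}$, attained at $a=1/(d+4)$. ∎

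## 6 Discussion

Theorem 3 of [1] lets $h$ tend to zero freely. With the retraction, a smaller step can turn a consistent scheme into a biased or frozen one. The distance to the manifold does not reveal this failure. For $a<1/d$ it is $O(\sigma^2+\sigma\delta)$ up to a factor $N^{o(1)}$ on both sides of the threshold (Lemma 2).

**The role of the graph.** The isotropic proposal is the score-only baseline of [1], which performs poorly in their experiments. In the range of Theorem 3(1), it is consistent exactly when the retracted IMD is. A score retraction alone can therefore produce Brownian motion on an implicit manifold.

**Limitations.** A trained network need not equal the empirical score. We also use a larger graph bandwidth than the experiments of [1], so that $\mathsf L$ stays bounded. For $a\ge1/(d+2)$ we prove only lower bounds. As a result, for $d\le3$ we locate the largest usable exponent $b$ only between $3/(d+2)$ and $2/d$.

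## A Expansion of the Retraction

We write $f\prec g$, or $f=O_\prec(g)$, if for every $\theta>0$ we have $|f|\le N^\theta g$ for all large $N$. Such bounds are uniform in the position, in the step, and over data satisfying the bounds of Definition 1 and Lemma 1(i).

We condition each $\xi_\ell$ on $|\xi_\ell|\le\log N$. Over polynomially many steps this changes the law of the chain by $o(1)$ in total variation. The conditioned law is symmetric, and its covariance differs from $I_n$ by less than any power of $N$.

For $u\in\mathcal T$ and $z\in\mathcal M$, let $\psi(u,z)=\frac12|u-z|^2-\frac12|u-\operatorname{pr}u|^2$. Federer's inequality $|P^\perp(y)(z-y)|\le|z-y|^2/(2\operatorname{reach})$ [18, Theorem 4.18] gives
$$\tfrac14|z-\operatorname{pr}u|^2\le\psi(u,z)\le\tfrac34|z-\operatorname{pr}u|^2.\tag{2}$$

### A.1 Proof of Proposition 1

Only the IMD proposal needs an argument, and it is the usual pointwise estimate for graph Laplacians. In graph coordinates $w\in T_{x_i}\mathcal M$, a point of $\mathcal M$ is $x_i+w+\frac12\mathrm{II}(w,w)+O(|w|^3)$. The volume element is $1+O(|w|^2)$, and the $\epsilon$-ball lies between two balls of radii $\epsilon(1\pm C\epsilon^2)$.

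By oddness, the population averages satisfy $\mathsf L=O(1)$, $P(x_i)\mathsf L=O(\epsilon)$ and $\mathsf\Gamma=P(x_i)+O(\epsilon^2)$. Since $N\epsilon^d=\epsilon^{-4}$, Bernstein's inequality and a union bound over $i$ bound the sampling errors by $O_\prec(\epsilon)$ for $\mathsf L$ and $O_\prec(\epsilon^2)$ for $\mathsf\Gamma$.

With probability tending to one, the covering radius of the sample is $O_\prec(N^{-1/d})$. By (2), the sample $x_i$ nearest to $x$ then satisfies $|x_i-\operatorname{pr}x|\prec N^{-1/d}$. Both $1/d$ and $2/(d+4)$ exceed $1/(d+2)$, which proves the claim. ∎

### A.2 The score

Let $q(u)=(2\pi\sigma^2)^{-d/2}\int_{\mathcal M}e^{-\psi(u,z)/\sigma^2}dz$ and $\nu=u-\operatorname{pr}u$. The phase has a unique minimum, with Hessian $I-A_\nu$. By the Morse lemma with parameters and Laplace's method, in every $C^k(\mathcal T)$,
$$\log q=-\tfrac12\log\det(I-A_\nu)+\sigma^2q_1+O(\sigma^4),\tag{3}$$
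with $q_1$ smooth. In normal coordinates $w$ at $y\in\mathcal M$, the squared chord length is $|w|^2-\frac1{12}|\mathrm{II}(w,w)|^2+O(|w|^5)$, and the volume element is $1-\frac16\operatorname{Ric}(w,w)+O(|w|^3)$. Gaussian integration and the Gauss equation give
$$q_1|_{\mathcal M}=\frac{|H|^2+2|\mathrm{II}|^2}{24}-\frac{|H|^2-|\mathrm{II}|^2}{6}=\Phi-\frac{|H|^2}{8}.\tag{4}$$

The kernel $K_u(z)=V(2\pi\sigma^2)^{-d/2}e^{-\psi(u,z)/\sigma^2}/q(u)$ has mean one under the uniform law. Define
$$\zeta(u)=\frac1N\sum_{i\ge2}\big(K_u(x_i)-1\big),\qquad G=\delta^{-1}\zeta|_{\mathcal M},\qquad W=\alpha\Phi+\lambda G.$$
These fields are independent of $x_1$. Let $\chi_y$ be the graph chart of $\mathcal M$ over $T_y\mathcal M\cong\mathbb R^d$.

**Lemma 1.** *Let $a<1/d$.*

*(i) With probability tending to one, for all $u\in\mathcal T$ and $k\le4$,*
$$|\nabla^k\zeta(u)|\le\delta\sigma^{-k}\log N,\qquad\|\nabla^2\zeta(u)P^\perp(\operatorname{pr}u)\|\le\delta\sigma^{-1}\log N.$$

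*(ii) Every moment of $e^{\pm G(y)}$ and of $\sigma^k\nabla^k_{\mathcal M}G(y)$ is bounded uniformly in $y$ and $N$.*

*(iii) The field $w\mapsto G(\chi_y(\sigma w))$ converges in law in $C^2_{\mathrm{loc}}$ to the centered Gaussian field $\mathcal G$ with covariance $V(4\pi)^{-d/2}e^{-|w-w'|^2/4}$. At two distinct points $y$, the fields converge jointly to independent copies.*

*Proof.* Since $\nabla_u\psi=\operatorname{pr}u-z$, (2) and (3) give
$$|\nabla_u^kK_u(z)|\le C_k\sigma^{-d-k}e^{-|z-\operatorname{pr}u|^2/8\sigma^2}.\tag{5}$$
Now $\nabla^2K=K\big[(\nabla\log K)^{\otimes2}+\nabla^2\log K\big]$. A unit normal $e$ at $\operatorname{pr}u$ lies in the kernel of the derivative of $\operatorname{pr}$, and $e\cdot(\operatorname{pr}u-z)=O(|z-\operatorname{pr}u|^2)$. So $\nabla^2K_u\,e$ obeys the bound (5) with $k=1$.

By (5), $\sigma^k\delta^{-1}\nabla^k\zeta(u)$ is a sum of independent centered terms of size $O(\delta)$ and total variance $O(1)$. The same holds for $\sigma\delta^{-1}\nabla^2\zeta\,P^\perp$. This gives (ii). Bernstein's inequality on a net of polynomial size gives (i), with (5) controlling the variation between net points.

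For (iii), the covariances converge by a Gaussian integral in the chart. Lindeberg's theorem gives the finite-dimensional limits, and (ii) with Sobolev embedding gives tightness. ∎

By (5), the sample $x_1$ contributes $O(\delta^2\sigma^{-k})$ to the $k$-th derivative of $N^{-1}\sum_iK_u(x_i)$. Since $\nabla\frac12|u-\operatorname{pr}u|^2=u-\operatorname{pr}u$, on $\mathcal T$ we have
$$D=\bar D+\sigma^2\nabla\zeta+O_\prec(\sigma\delta^2),\qquad\bar D=\operatorname{pr}+\sigma^2\nabla\log q.\tag{6}$$

### A.3 One step of the chain

Put $Y_\ell=\operatorname{pr}\mathsf X_\ell$ and
$$v=\sigma^4+\sigma\delta,\qquad\kappa=\sigma^2+\sqrt h+\delta,\qquad S=h\mathsf L(\mathsf X_\ell)+\sqrt h\,\mathsf\Gamma^{1/2}(\mathsf X_\ell)\xi_{\ell+1}.$$

**Lemma 2.** *Let $a<1/d$ and let the proposal be bounded. For all $\ell\ge0$,*
$$|\mathsf X_\ell-Y_\ell|\prec\sigma^2+\sigma\delta,\qquad|Y_{\ell+1}-Y_\ell|\prec v+\sqrt h.$$
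*For $\ell\ge1$, with $P=P(Y_\ell)$, the tangential increment $z=P(Y_{\ell+1}-Y_\ell)$ satisfies*
$$z=h\nabla_{\mathcal M}W(Y_\ell)+(P+E)S+A_{P^\perp S}PS+O_\prec\big((v+h)\kappa+h\delta/\sigma\big),\tag{7}$$
*where the matrix $E\prec\kappa$ depends only on $\mathsf X_\ell$ and the data.*

*Proof.* By (6), $D$ maps $\mathcal T$ to within $O_\prec(\sigma^2+\sigma\delta)$ of $\mathcal M$. By induction, each point $u=\mathsf X_\ell+S$ is within $O_\prec(\kappa)$ of $\mathcal M$. Equations (3) and (6) then give
$$D(u)=\operatorname{pr}u+\tfrac{\sigma^2}2H(\operatorname{pr}u)+O_\prec(\sigma^2\kappa+\sigma\delta).$$
So for $\ell\ge1$, writing $x=\mathsf X_\ell$ and $y=Y_\ell$,
$$\nu:=x-y=\tfrac{\sigma^2}2H(y)+O_\prec(\sigma^2\kappa+\sigma\delta).\tag{8}$$

*Population part.* For a unit tangent vector $e$ at $y$, (3) gives
$$e\cdot\nabla\log q(x)=\tfrac12\langle\partial_eH,\nu\rangle+\sigma^2\partial_eq_1(y)+O(|\nu|^2+\sigma^4).$$
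By (8), the first term is $\frac{\sigma^2}8\partial_e|H|^2+O_\prec(\sigma^2\kappa+\sigma\delta)$. This cancels the $|H|^2$ term in (4), so
$$P\nabla\log q(x)=\sigma^2\nabla_{\mathcal M}\Phi(y)+O_\prec(\sigma^2\kappa+\sigma\delta).$$
Let $\bar R=\operatorname{pr}\circ\bar D$. Since $\operatorname{pr}$ is constant on normal fibers, $\operatorname{pr}(y+\sigma^2w)=y+\sigma^2Pw+O(\sigma^4|Pw|)$ for bounded $w$. Therefore
$$\bar R(x)=y+\sigma^4\nabla_{\mathcal M}\Phi(y)+O_\prec(v\kappa).\tag{9}$$
Also, $\bar R-\operatorname{pr}=O(\sigma^2)$ in $C^3(\mathcal T)$.

*Sampling part.* The second bound of Lemma 1(i) gives $\nabla\zeta(u)=\nabla\zeta(\operatorname{pr}u)+O_\prec(\kappa\delta/\sigma)$. The derivative of $\operatorname{pr}$ at $\bar D(u)$ is $P(\operatorname{pr}u)+O(\sigma^2)$. Applying $\operatorname{pr}$ to (6), we get
$$Y_{\ell+1}=\bar R(u)+\sigma^2\nabla_{\mathcal M}\zeta(\operatorname{pr}u)+O_\prec(\sigma\delta\kappa).\tag{10}$$

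Expand (10) about $u=x$. The middle term has first derivative $O_\prec(\delta)$ and second derivative $O_\prec(\delta/\sigma)$. The first two derivatives of $\bar R$ at $x$ equal those of $\operatorname{pr}$ at $y$ up to $O_\prec(\kappa)$. The tangential part of the quadratic Taylor term of $\operatorname{pr}$ at $y$ is $A_{P^\perp S}PS$. Since $hW=\sigma^4\Phi+\sigma^2\zeta$ on $\mathcal M$, this proves (7).

The bound on $|Y_{\ell+1}-Y_\ell|$ follows from (9) and (10). For $\ell=0$ we have $\nu=0$, and $\bar R(x)=y+O(\sigma^4)$ replaces (9). ∎

## B Comparison with a Reversible Diffusion

From here on, $\nabla$ and $\Delta$ applied to functions on $\mathcal M$ are intrinsic. Let
$$\mathcal L=\tfrac12\Delta+\nabla W\cdot\nabla=\tfrac1{2m}\operatorname{div}(m\nabla\,\cdot\,),\qquad m=e^{2W}.$$
Fix $f\in C^\infty(\mathcal M)$ and let $F=(1-\mathcal L)^{-1}f$, so that $|F|\le\|f\|_\infty$. In this appendix the proposal is accurate and
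$$a<1/(d+2),\qquad b>2a,\qquad\lambda=O(1),\qquad\alpha\sigma=O(1).\tag{H}$$

**Proof Outline.** We have no useful uniform bound on $\nabla F$ when $\lambda$ is of order one. We construct instead a function $\Psi$ that controls the derivatives of $F$ locally, and show that its time average along the chain is bounded.

### B.1 Elliptic estimates

Consider an operator $\mathcal A$ on a ball, with smooth uniformly elliptic principal part and bounded lower-order coefficients. The following standard facts hold on any smaller concentric ball. The lower-order coefficients enter the constants only through their sup norms.

- **(E1)** $\|u\|_{C^{1,1/2}}\le C(\|u\|_{L^2}+\|\mathcal Au\|_\infty)$ [19, Theorems 8.17 and 8.32].
- **(E2)** Positive solutions of $\mathcal Au=0$ satisfy $\sup u\le C\inf u$ [19, Theorem 8.20].
- **(E3)** For the Laplacian of a smooth metric, $\|u\|_{C^{k+2,\theta}}\le C_{k,\theta}(\|u\|_\infty+\|\Delta u\|_{C^{k,\theta}})$ [19, Chapter 6].
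- **(E4)** The Dirichlet heat kernel of $\mathcal A$ is bounded below by a positive constant at times in $[1,2]$ [20].

Put $B=1+\alpha+\lambda\sigma^{-1}\log N$ and $\rho=\rho_0/B$, where $10\rho_0$ is below the injectivity radius. By (H) and Lemma 1, $B\prec1/\sigma$ and $|\nabla^kW|\le CB\sigma^{1-k}$ for $1\le k\le4$. Define $\Psi\ge1$ and $\Theta\ge 0$ by
$$\Psi-\rho^2\mathcal L\Psi=1+|\nabla F|^2,\qquad\Theta=F^2+\rho^2\Psi.$$

**Lemma 3.** *We have $\Theta\le C$ and $\mathcal L\Theta\ge\Psi-C$. For $u\in\{F,\Theta\}$, on the ball of radius $\rho$ about any $y\in\mathcal M$,*
$$|\nabla u|\le C\Psi(y)^{1/2},\qquad|\nabla^ku|\prec B\sigma^{2-k}\Psi(y)^{1/2}\quad(k=2,3,4).\tag{11}$$

*Proof.* Direct computation gives $\mathcal L\Theta=\Psi-1+2F(F-f)$. At a maximum of $\Theta$ this forces $\Psi\le C$. Hence $\Theta\le C$ everywhere, and so $\Psi^{1/2}\le CB$.

Dilate normal coordinates at $y$ by $1/\rho$. The operator $\rho^2\mathcal L$ then has bounded drift on the ball of radius 8. Since $\Psi=\int_0^\infty e^{-t}e^{t\rho^2\mathcal L}(1+|\nabla F|^2)\,dt$, (E4) shows that the mean of $|\nabla F|^2$ over the geodesic ball of radius $6\rho$ is at most $C\Psi(y)$.

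Let $\bar F$ be the mean of $F$ over that ball. We have $\rho^2\mathcal L(F-\bar F)=O(\rho^2)$. By Poincaré's inequality and (E1), the dilated $C^{1,1/2}$ norm of $F-\bar F$ is at most $C\rho\Psi(y)^{1/2}$ on the ball of radius 4. In particular, $|\nabla F|^2\le C\Psi$ everywhere.

It follows that $\rho^2\mathcal L\Psi/\Psi$ is bounded. By (E2) and (E1), $\Psi\asymp\Psi(y)$ on the same ball, and its dilated $C^{1,1/2}$ norm is at most $C\Psi(y)$.

For higher derivatives, write
$$\Delta F=-2\nabla W\cdot\nabla F+2(F-f).$$
For $0<\theta\le1/2$, the right side has dilated $C^{0,\theta}$ norm at most $CB\sigma^{-\theta}\Psi(y)^{1/2}$. Since $\theta$ is arbitrary, (E3) gives (11) for $F$ and $k=2$.

Next dilate by $1/r$ instead, where $r=\min(\rho,\sigma)$, and note that $\sigma\prec r$. At this scale $\nabla W$ has $C^3$ norm $O(B)$, and $F$ minus its first-order Taylor polynomial is $O_\prec(r^2B\Psi^{1/2})$. Applying (E3) to this difference with $\theta=1/2$ and $k=0,1,2$ in turn gives the remaining bounds for $F$.

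The same steps apply to $\rho^2\Psi$. Its gradient is at most $C\rho\Psi\le C\Psi^{1/2}$, and its source term $2(\Psi-1-|\nabla F|^2)$ has size $\Psi\le CB\Psi^{1/2}$ in the norms just used, up to a factor $N^{o(1)}$. Finally, the product rule and $\Psi^{1/2}\le CB\prec1/\sigma$ give (11) for $F^2$. ∎

### B.2 Transfer to the chain

**Lemma 4.** *Under (H), conditionally on the data,*
$$F(Y_\ell)-F(x_1)-h\sum_{j<\ell}(F-f)(Y_j)$$
*is a martingale plus a remainder whose maximum over $\ell\le T/h$ tends to zero in $L^1$.*

*Proof.* Choose $\eta=N^{-c}$ that bounds each of $\sigma$, $\delta/\sigma$, $\sqrt h/\sigma$, $|P\mathsf L|$ and $\|P\mathsf\Gamma-P\|/\sigma$. Then
$$\kappa\prec\sigma\eta,\qquad v\le hB\prec\min(h/\sigma,\ \sigma^2\eta).$$
Write $\mathbb E_\ell$ for expectation over $\xi_{\ell+1}$. For $\ell\ge1$, (7) becomes $z=h\nabla W+\sqrt hJ\xi_{\ell+1}+z'$, where $J=(P+E)\mathsf\Gamma^{1/2}$ and
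$$JJ^\top=P+O_\prec(\sigma\eta),\qquad z'\prec h,\qquad\mathbb E_\ell z'\prec h\eta.$$
The last bound uses $P\mathsf\Gamma P^\perp=(P\mathsf\Gamma-P)P^\perp$. By the symmetry of $\xi_{\ell+1}$,
$$\mathbb E_\ell z=h\nabla W+O_\prec(h\eta),\quad\mathbb E_\ell z^{\otimes2}=hP+O_\prec(h\sigma\eta),\quad\mathbb E_\ell z^{\otimes3}\prec h\sigma^2\eta,\quad|z|^4\prec h^2.$$

We have $Y_{\ell+1}=\chi_{Y_\ell}(z)$ and $|z|=o(\rho)$. At the center of a graph chart, the intrinsic gradient and Laplacian are the Euclidean ones. Taylor's formula and (11) give, for $u\in\{F,\Theta\}$,
$$\mathbb E_\ell u(Y_{\ell+1})-u(Y_\ell)-h\mathcal Lu(Y_\ell)\prec h\Big(\eta+B\sigma\eta+\frac{hB}{\sigma^2}\Big)\Psi(Y_\ell)^{1/2}\prec h\eta\,\Psi(Y_\ell)^{1/2}.\tag{12}$$

With $u=\Theta$, the expected increment is therefore at least $h(\Psi(Y_\ell)/2-C)$. Since $\Theta$ is bounded,
$$h\,\mathbb E\sum_{1\le\ell\le T/h}\Psi(Y_\ell)\le C(1+T).$$
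With $u=F$, the absolute errors in (12) thus sum to $O_\prec(\eta)$ in $L^1$, and $\mathcal LF=F-f$. The first step contributes $O_\prec(B\sqrt h)=o(1)$. ∎

## C Proof of Theorem 1

It suffices to treat deterministic sequences of data that satisfy the bounds of Definition 1 and Lemma 1(i), with $x_1$ convergent. We claim that for every $\varphi\in C^\infty(\mathcal M)$,
$$\varphi(Y_\ell)-h\sum_{j<\ell}\mathcal L_0\varphi(Y_j)\tag{13}$$
is a martingale up to a remainder whose maximum over $\ell\le T/h$ vanishes in $L^1$.

If $b\le2a$, then $\alpha_0=0$ and $v/h\le N^{-c}$. By (7), $\mathbb E_\ell z=o(h)$, $\mathbb E_\ell z^{\otimes2}=hP+o(h)$ and $|z|^3=o(h)$. Taylor's formula proves the claim.

If $b>2a$, then (H) holds. Take $f=(1-\mathcal L_0)\varphi$ and $m_0=e^{2\alpha_0\Phi}$. Lemma 1(i) gives $\|m-m_0\|_\infty\to0$. The difference $u=F-\varphi$ solves
$$mu-\tfrac12\operatorname{div}(m\nabla u)=(m-m_0)(f-\varphi)+\tfrac12\operatorname{div}\big((m-m_0)\nabla\varphi\big).$$
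Testing with $u$ gives $\|u\|_{L^2}\le C\|m-m_0\|_\infty$. For uniformly elliptic divergence-form equations with right side $g_0+\operatorname{div}g_1$, local boundedness gives $\|u\|_\infty\le C(\|u\|_{L^2}+\|g_0\|_\infty+\|g_1\|_\infty)$ [19, Theorem 8.17]. So $F\to\varphi$ and $F-f\to\mathcal L_0\varphi$ uniformly, and Lemma 4 proves the claim.

Apply (13) to $\varphi$ and $\varphi^2$. For stopping indices $\tau\le\tau'\le T/h$ with $h(\tau'-\tau)\le t$, this gives
$$\mathbb E|\varphi(Y_{\tau'})-\varphi(Y_\tau)|^2\le Ct+o(1).$$
Taking the coordinate functions for $\varphi$, Aldous's criterion gives tightness. Every limit is continuous by Lemma 2, and solves the well-posed martingale problem for $\mathcal L_0$ by (13). Finally, $\mathsf X_\ell-Y_\ell\to0$ uniformly. ∎

## D Proof of Theorem 2

**Proof Outline.** For $a<1/d$, the chain seen at scale $\sigma$ follows the gradient flow of $\mathcal G$. That flow ends at a local maximum, and the noise is too weak for the chain to leave it. For $a\ge1/d$, the starting sample is itself a trap.

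### D.1 The limiting gradient flow

**Lemma 5.** *Almost surely, the solution of $\dot w=\nabla\mathcal G(w)$ with $w(0)=0$ converges to a nondegenerate local maximum.*

*Proof.* By Gaussian tail bounds and Borel–Cantelli, for all large dyadic $R$ the field and its first two derivatives are bounded by $\log R$ on $[-2R,2R]^d$.

Suppose the orbit leaves $[-R,R]^d$. Up to its exit, $\int|\nabla\mathcal G|\,|dw|$ equals the increase of $\mathcal G$, which is at most $2\log R$. The orbit contains $R$ non-overlapping arcs of sup-norm diameter one, so on one of them the integral is at most $2\log R/R$. Since $\nabla\mathcal G$ is $(\log R)$-Lipschitz, $|\nabla\mathcal G|\le CR^{-1/2}\log R$ on that arc.

Let $k=3d+3$. For some coordinate $i$, the arc meets $k$ consecutive hyperplanes $\{w^i=j/k\}$, $j\in\mathbb Z$. Round the intersection points to grids of mesh $R^{-1/3}$ in these hyperplanes. At the $k$ rounded points, $|\nabla\mathcal G|\le CR^{-1/3}\log R$.

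There are at most $CR^{d+k(d-1)/3}$ possible configurations of rounded points. Each has bounded diameter and separation at least $1/k$. The spectral density of $\mathcal G$ is positive, so gradients at distinct points form a nondegenerate Gaussian vector. By stationarity and compactness, its density is bounded uniformly over these configurations. The probability that some configuration has all its gradients this small is at most
$$CR^{d+k(d-1)/3}\big(R^{-1/3}\log R\big)^{kd}=CR^{-1}(\log R)^{kd}.$$
This is summable over dyadic $R$, so the orbit is almost surely bounded.

A $C^2$ random vector field on $\mathbb R^d$ whose one-point densities are bounded has almost surely no degenerate zero [21, Proposition 6.5]. Hence $\mathcal G$ is Morse, and the orbit converges to a critical point. The stable manifolds of the critical points other than local maxima form a Lebesgue null set. By stationarity and Fubini's theorem, this set almost surely misses $0$. ∎

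### D.2 The case $a<1/d$

Lemma 2 and $Y_{\ell+1}-Y_\ell=z+O(|z|^2)$ give, for $\ell\ge1$,
$$Y_{\ell+1}-Y_\ell=\sigma^4\nabla\Phi+\sigma^2\delta\nabla G+\sqrt hJ_\ell\xi_{\ell+1}+O_\prec(h+v\kappa+h\delta/\sigma),\tag{14}$$
with $J_\ell$ bounded and determined by $\mathsf X_\ell$ and the data.

Here $\lambda\ge N^c$. The ratio $\sigma^3/\delta$ tends to a limit $\beta$, which is zero unless $a=1/(d+6)$. So the error in (14) is $o(\sigma\delta)$. Put $w_\ell=P(x_1)(Y_\ell-x_1)/\sigma$ and $G_N(w)=G(\chi_{x_1}(\sigma w))$. Then $w_1\to0$, and while $w_\ell$ stays in a fixed compact set,
$$w_{\ell+1}-w_\ell=\delta\big[\nabla G_N(w_\ell)+\beta\nabla\Phi(x_1)+o(1)\big]+\sqrt{\delta/\lambda}\;P(x_1)J_\ell\xi_{\ell+1}.$$

Fix $t>0$. By Azuma's inequality and a union bound, with probability tending to one the noise sums to $o(1)$ over every window of at most $t/\delta$ steps among the first $N^p$. Condition on $x_1$, and use Lemma 1(iii) and a Skorokhod representation to assume that $G_N\to\mathcal G$ in $C^2_{\mathrm{loc}}$. Grönwall's inequality then shows that, until it leaves the compact set, the chain follows the flow of $\nabla\mathcal G+\beta\nabla\Phi(x_1)$ on each window, with an error that is uniformly $o(1)$.

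If $\beta=0$, take a small ball around the maximum given by Lemma 5. Choose $t$ so that the time-$t$ flow sends both $0$ and this ball into the concentric ball of half the radius. Induction over consecutive windows keeps the chain in a compact set that depends only on $\mathcal G$. Since $|\mathsf X_\ell-Y_\ell|=o(\sigma)$, $R_N$ is bounded in probability.

If $\beta>0$, note that every multiple of $e^{-|w|^2/4}$ lies in the Cameron–Martin space of $\mathcal G$, and hence in its support. With positive probability, uniformly in $x_1$, the limiting vector field therefore points strictly inward on $1\le|w|\le2$. On that event, $R_N\le3$ with probability tending to one.

### D.3 The case $a\ge1/d$

The point $D(u)$ is the average of the samples with weights $e^{-|u-x_i|^2/2\sigma^2}$. Let $r_i=|x_i-x_1|$. If $|u-x_1|\le s$ and $r_i\ge4s$ for all $i\ge2$, then $|u-x_i|^2-|u-x_1|^2\ge r_i^2/2$. Hence
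$$|D(u)-x_1|\le\sum_{i\ge2}r_ie^{-r_i^2/4\sigma^2}.\tag{15}$$
Suppose also that this sum is at most $\sigma/2$, that $s\ge\sigma$, and that $\sqrt h\log N=o(s)$. Induction then keeps every iterate within $\sigma/2$ of $x_1$.

In the present case $b>2/d$. If $a>1/d$, take $s=N^{-\gamma}$ with $1/d<\gamma<\min(a,b/2)$. All the conditions hold with probability tending to one.

If $a=1/d$, take $s=\sigma$. For fixed $K\ge4$, the event $\min_{i\ge2}r_i\ge K\sigma$ has probability bounded below. For $K$ large, the conditional mean of the sum in (15) is at most $\sigma/4$. Markov's inequality completes the proof. ∎

## E Proof of Theorem 3

Sufficiency in part 1 is Theorem 1 with $\alpha_0=0$. For $a\ge1/(d+2)$ we have $\sigma^4=o(h_{\mathrm{fr}})$, so part 2 follows there from Theorem 2. It remains to prove inconsistency when $a<1/(d+2)$ and $\alpha+\lambda\not\to0$.

### E.1 Direct cases

If $\lambda\to0$ and $\alpha$ is constant, Theorem 1 gives a limit other than Brownian motion, because $\Phi$ is not constant. If $a\ge1/(d+6)$ and $\lambda\to\infty$, Theorem 2 applies.

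If $a<1/(d+6)$, then $\sigma\delta\le N^{-c}\sigma^4$. So $\lambda=o(\alpha)$, and the only case left is $\alpha\to\infty$. Equation (14) becomes
$$Y_{\ell+1}-Y_\ell=\sigma^4\big(\nabla\Phi(Y_\ell)+o(1)\big)+\sqrt{\sigma^4/\alpha}\,J_\ell\xi_{\ell+1}.$$
As in Appendix D.2, the first $\sigma^{-4}$ steps follow the gradient flow of $\Phi$ for unit time. These steps take simulated time $1/\alpha\to0$. With probability bounded below, the chain therefore moves a fixed distance in vanishing time, which excludes consistency.

### E.2 Reduction to the resolvent

In the remaining cases $a\ge1/(d+6)$, and either

- $\alpha\to\infty$ and $\lambda$ is bounded, or
- $\alpha\to\alpha_0<\infty$ and $\lambda$ is a positive constant.

In both cases $b>2a$, and $\alpha\sigma=\lambda\sigma^3/\delta$ is bounded. So (H) holds.

Suppose the scheme is consistent, and let $F_0=(1-\frac12\Delta)^{-1}f$. Summation by parts in Lemma 4 gives, conditionally on the data,
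$$F(x_1)=\mathbb E\int_0^Te^{-t}f(Y_{\lfloor t/h\rfloor})\,dt+O(e^{-T})+o(1).$$
Hence $F(x_1)-F_0(x_1)\to0$ in probability. The function $F$ is bounded and independent of the uniform point $x_1$, so
$$\mathbb E\|F-F_0\|_{L^2(\mathcal M)}^2\to0.\tag{16}$$
Integrating the equation for $F$ against $m$ also gives
$$\int mF=\int mf.\tag{17}$$

### E.3 The case $\alpha\to\infty$

Choose $\min\Phi<t_1<t_2<\max\Phi$ and a nonzero $f\ge0$ supported in $\{\Phi<t_1\}$. Then $F\ge0$. By (17) and Lemma 1(i), with probability tending to one,
$$\int_{\{\Phi>t_2\}}F\le C\exp\big(-2\alpha(t_2-t_1)+C\log N\big)\to0.$$
Since $F_0>0$ everywhere, this contradicts (16).

### E.4 The critical case

All limits here are in probability. By Lemma 1(ii), every $L^p$ norm of $m$, $\sigma\nabla G$ and $\sigma^2\nabla^2G$ with $p<\infty$ has bounded moments. By Lemma 1(iii) and a computation of the mean and variance, for continuous $\varphi$,
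$$\int m\varphi\to\bar m\int e^{2\alpha_0\Phi}\varphi,\qquad\bar m=\mathbb Ee^{2\lambda\mathcal G(0)}.\tag{18}$$
Combining (16)–(18) gives $\int e^{2\alpha_0\Phi}\Delta F_0=0$ for every smooth $F_0$. Thus $e^{2\alpha_0\Phi}$ is constant, and $\alpha_0=0$.

Fix a non-constant $F_0$. The weak form of the equation for $F$ gives
$$\int m\Big(\tfrac12|\nabla(F-F_0)|^2+(F-F_0)^2\Big)=\int m\Big(fF-2fF_0+\tfrac12|\nabla F_0|^2+F_0^2\Big).$$
By (16) and (18), the right side tends to $\bar m\int\big(\frac12|\nabla F_0|^2+F_0^2-fF_0\big)=0$. So $\int m|\nabla(F-F_0)|^2\to0$.

Now test the equation with $\omega=\sigma^2\nabla G\cdot\nabla F_0$. In every $L^p$ with $p<\infty$, $\omega\to0$ and $\nabla\omega$ is bounded in probability. Hence
$$\int m\nabla F\cdot\nabla\omega=2\int m(f-F)\omega\to0,$$
and Cauchy–Schwarz gives $\int m\nabla F_0\cdot\nabla\omega\to0$. On the other hand, integration by parts gives
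$$\int m\nabla F_0\cdot\nabla\omega=-\int m\omega\,(\Delta F_0+2\nabla W\cdot\nabla F_0)=-2\lambda\int m\,(\sigma\nabla G\cdot\nabla F_0)^2+o(1).$$
By Lemma 1, the last integral has bounded second moment, and its mean tends to
$$\mathbb E\big[e^{2\lambda\mathcal G(0)}(\partial_1\mathcal G(0))^2\big]\int|\nabla F_0|^2>0.$$
It therefore cannot tend to zero in probability. This contradiction proves that the scheme is inconsistent. ∎
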